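# One Output Path Determines the Brownian Input of a Softmax or Tanh Network

Claude

*Autonomous unpublished manuscript*

**Abstract**

Andersson (2024) builds a process in a polytope by applying softmax to a Brownian motion and using the result as weights on the vertices, and treats these weights as hidden. In this paper we show that any piece of the path, however short, almost surely determines the weights, the vertices and the covariance of the logit differences. This follows from a theorem about all networks with tanh, sigmoid, softplus or softmax units, of any depth and with any parameters. If the input is a Brownian motion, one output path determines the network function up to an isometry, and the part of the input on which it depends up to a finite group. The output may be scalar, and neither injectivity nor genericity is assumed. We also find, up to an additive constant, how many nested quadratic covariations are needed to identify the weights locally. For a polygon with $V$ vertices on a circle the answer is $\frac12\log_2V$ with independent logits, but $\log_2\log_2V$ for almost every covariance.

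**Contents**

1. Introduction
2. Background
3. Technical Considerations
4. Recovering the Input
5. Recovering the Weights and the Polytope
6. Counting the Brackets
7. Processes Satisfying the Assumptions
8. Conclusion

## 1. Introduction

If a process moves in a polytope as a weighted average of the vertices, can the weights be read off from its path? One interior position does not reveal them unless the polytope is a simplex. When the weights are the softmax of a Brownian motion, a whole path seems no better: a polygon with a thousand vertices has 999 sources of noise and only two observed coordinates. In this paper we prove that the path nevertheless reveals every weight, and the polytope too.

The question matters for forecasting. These processes serve as test data for the PD-NJ-ODE model, whose loss is compared with that of an oracle that knows the weights. Our result shows that the oracle's advantage is due entirely to the gaps between observation times.

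A more general example is a latent diffusion observed through a neural network. A function such as $|b|^2$ hides all but one dimension of a Brownian input. Tanh networks can approximate this function, but we show that none of them behaves like it. Every direction that affects the output can be recovered from the output, up to a finite symmetry. Likewise, a stock index in the Black–Scholes model determines its constituents.

We prove three groups of results. The first recovers the input of a network, together with the network function (Theorem 9). The second recovers the weights and the polytope (Theorem 12). The third counts the nested covariations needed, which for independent logits is governed by polynomial interpolation on the vertices (Theorems 16 and 17).

The paper is organised as follows. Section 2 describes earlier work and Section 3 collects the tools. The three groups of results occupy Sections 4, 5 and 6. We give examples in Section 7 and conclude in Section 9.

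## 2. Background

We first recall the process in question, and then the work closest to ours.

### 2.1 Weight-space Processes

The PD-NJ-ODE framework (Krach et al., 2022) learns the conditional expectation of a process from discrete observations. Andersson (2024) adapts it to convex sets. Section 7.3 of that thesis introduces the process

$$X_t=\sum_{i=1}^V W_t^i\,v_i,\qquad W_t=\sigma(\tilde W_t), \tag{1}$$

where the $v_i$ are the vertices of a polytope $Q$, $\sigma$ is softmax, and the logits $\tilde W$ form a Brownian motion. As a convex combination cannot be inverted, the thesis replaces the optimal forecast by an oracle forecast conditioned on $\tilde W$. It also lists learning $Q$ from observations as future work.

### 2.2 Filtering Through Quadratic Variation

It is classical that quadratic variation carries information about a hidden state. Yor (1979) iterates it to identify the filtrations of quadratic Brownian functionals. Joannides and Le Gland (1997) study filtering from noise-free observations, and Crisan et al. (2009) show that the filter is supported on a level set of the observed diffusion coefficient. Coatanhay and Drémeau (2026) use covariations to study observability in a radar model. Van Handel (2009) relates perfect filtering in the small-noise limit to invertibility of the observation model. What we add is a proof that, for a large class of maps, iterated covariations always leave only a discrete ambiguity.

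### 2.3 Identifying Latent Diffusions and Networks

Singer and Coifman (2008) and Hasan et al. (2022) recover a latent diffusion, up to an isometry, from its image under an unknown map. They require the map to be injective, so there must be at least as many outputs as latent dimensions. Fefferman (1994) recovers the parameters of a generic tanh network from the function it computes, which presupposes known inputs. Gross (2022) reconstructs a subset of a torus from the infinite record of visits by a Brownian motion with a suitable drift. To our knowledge, no earlier result covers all networks with unobserved inputs and fewer outputs than inputs.

We borrow two ideas from geometry. The Hessian can be expressed through the carré du champ (Bakry et al., 2014), which is the case $k=2$ of Lemma 3. The variation through straight lines in Proposition 8 comes from the theory of Riemannian foliations, where it gives splitting theorems on compact flat manifolds (Gromoll and Walschap, 2009). We replace compactness by the independence of polynomials and exponentials.

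## 3. Technical Considerations

Throughout, $B$ is a Brownian motion in $\mathbb R^n$ with identity covariance, a deterministic starting point and a bounded progressively measurable drift. By Girsanov's theorem, the law of $B_t$ is equivalent to Lebesgue measure for $t>0$. We observe $X=F(B)$ on a compact interval $I\subset[0,\infty)$ of positive length, where $F:\mathbb R^n\to\mathbb R^d$ is real analytic.

We will use the Lusin–Souslin theorem: an injective Borel map between standard Borel spaces has a Borel image and a Borel inverse (Kechris, 1995, Section 15).

### 3.1 Brackets

We write $\Gamma(f,g):=\langle\nabla f,\nabla g\rangle$.

**Definition 1** *The symbols $1,\dots,d$ are words of level $0$. If $\alpha,\beta$ are words, the unordered pair $(\alpha,\beta)$ is a word whose level is one more than the larger of their levels. The bracket $F_\alpha$ is the corresponding coordinate of $F$ if $\alpha$ is a symbol, and $F_{(\alpha,\beta)}:=\Gamma(F_\alpha,F_\beta)$. We denote the linear span of all brackets by $\mathcal L$.*

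**Proposition 2** *For each word $\alpha$ there is a Borel function of $X|_I$, not depending on $n$, $F$ or the drift, that almost surely equals the path $F_\alpha(B)|_I$.*

**Proof** We use induction on the level. By Itô's formula,
$$d\langle F_\alpha(B),F_\beta(B)\rangle_t=F_{(\alpha,\beta)}(B_t)\,dt.$$
Stop $B$ when it leaves a ball. Sums of products of increments along the $k$-th dyadic partition of $I$ then approximate this covariation with $L^2$ error $O(2^{-k/2})$. As the ball is arbitrary, the unstopped sums converge almost surely at all dyadic points of $I$. The covariation is continuously differentiable, and its derivative is the required path. ■

Brackets also contain derivatives of every order, provided these are taken along gradients.

**Lemma 3** *For all words $\alpha,\beta_1,\dots,\beta_k$, the function $D^kF_\alpha[\nabla F_{\beta_1},\dots,\nabla F_{\beta_k}]$ is a linear combination of brackets, with constant coefficients that do not depend on $n$ or $F$.*

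**Proof** For $k=1$ this is the definition. Since $\nabla\Gamma(f,f)=2(\nabla^2f)\nabla f$, the product rule gives
$$D^{k+1}g[\nabla f,\dots,\nabla f]=\Gamma\big(f,D^kg[\nabla f,\dots,\nabla f]\big)-\tfrac k2\,D^kg[\nabla\Gamma(f,f),\nabla f,\dots,\nabla f].$$
Take $g=F_\alpha$ and $f=\sum_{i\le k+1}c_iF_{\beta_i}$. Comparing the coefficients of $c_1\cdots c_{k+1}$ completes the induction. ■

### 3.2 Exponential Behaviour Along Lines

**Definition 4** *$\mathcal D$ is the set of real analytic functions $h:\mathbb R\to\mathbb R$ that for all large $t$ have the form*
$$h(t)=e^{\lambda t}\,\varphi(e^{-\mu_1t},\dots,e^{-\mu_kt},\ \omega_1t,\dots,\omega_lt).$$
*Here $\lambda,\omega_i\in\mathbb R$, $\mu_i>0$, and $\varphi$ is real analytic near $\{0\}\times(\mathbb R/2\pi\mathbb Z)^l$. We write $h\in\mathcal D_0$ if one can take $\lambda=0$, and call $h$ non-oscillating if one can take $l=0$.*

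Both $\mathcal D$ and $\mathcal D_0$ are algebras. To add two elements, we factor out the larger exponential and join the lists of variables.

**Lemma 5** *If $h_0,h_1,h_2\in\mathcal D$ and $h_0(t)+th_1(t)+t^2h_2(t)=0$ for all $t$, then $h_0=h_1=h_2=0$.*

**Proof** Let $h\in\mathcal D$ be non-zero. By analyticity it does not vanish on a half-line. Expand $\varphi$ in its first $k$ variables; near zero the series converges uniformly in the angles, by compactness. The resulting decay rates form a discrete set, each with finite multiplicity. Grouping equal rates and taking the first non-zero group gives
$$h(t)=e^{\lambda't}\big(p(t)+o(1)\big),\qquad t\to\infty, \tag{2}$$
where $p$ is a non-zero continuous quasi-periodic function. Such a function is bounded and does not tend to zero.

Suppose some $h_j$ is non-zero. Among these, choose the one with the largest $\lambda'$, breaking ties by the largest $j$. Dividing the identity by $t^je^{\lambda't}$ gives $p(t)\to0$, a contradiction. ■

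**Assumption 1** *For all $b,\eta\in\mathbb R^n$, every partial derivative of positive order of every coordinate of $F$, evaluated at $b+t\eta$, belongs to $\mathcal D$ as a function of $t$.*

We call $F$ non-oscillating if all these functions are. Every $g\in\mathcal L$ inherits Assumption 1, because its derivatives of positive order are polynomials in those of $F$.

### 3.3 Neural Networks

**Definition 6** *The networks on $\mathbb R^n$ form the smallest vector space of functions that contains the affine functions and that contains, together with $z_1,\dots,z_m$, the functions*
$$\sigma(z)_i=\frac{e^{z_i}}{\sum_je^{z_j}},\qquad\log\sum_je^{z_j},\qquad\sin z_1.$$

Sigmoid, tanh and softplus units arise from the first two operations. Thus all feedforward and residual networks with these activations are included. Composing a network with a linear map gives a network, so a constant input covariance, even an unknown or singular one, can be absorbed into $F$.

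**Proposition 7** *If the coordinates of $F$ are networks, then Assumption 1 holds. If no sine is used, $F$ is non-oscillating.*

**Proof** We show by induction that along a line every network equals $at+h(t)$ with $h\in\mathcal D_0$, where $a=0$ for softmax and sine units. This is clear for affine functions and linear combinations.

Suppose $z_i=a_it+h_i$ and let $a=\max_ia_i$. Then $e^{z_i-at}=e^{-(a-a_i)t}e^{h_i}\in\mathcal D_0$. The function $\varphi$ representing $\sum_ie^{z_i-at}$ is positive on $\{0\}\times(\mathbb R/2\pi\mathbb Z)^l$, so the reciprocal and the logarithm of this sum lie in $\mathcal D_0$. This settles the first two operations. The sine requires one additional angle.

By the chain rule, every derivative of positive order of a network is a polynomial in softmax and sine units. Sine units occur in it only if they occur in the network. ■

## 4. Recovering the Input

In this section we prove the general theorem. Its core is that the gradients of the brackets span the whole input space.

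### 4.1 Setting

We cannot recover a direction on which $F$ does not depend, so we remove such directions.

**Assumption 2** *There is no $\xi\neq0$ with $\partial_\xi F\equiv0$.*

This loses no generality. The vectors $\xi$ with $\partial_\xi F\equiv0$ form a subspace, and we may project $B$ onto its orthogonal complement.

Let $G$ be the group of Euclidean isometries $\iota$ with $F\circ\iota=F$. All brackets are invariant under $G$.

### 4.2 Proving the Recovery Results

**Proposition 8** *Under Assumptions 1 and 2, the set $U$ of points at which the gradients of the brackets span $\mathbb R^n$ is open, and its complement has Lebesgue measure zero.*

**Proof** Let $E(b):=\{\nabla f(b)\mid f\in\mathcal L\}$ and $r:=\max_b\dim E(b)$. The set where $\dim E=r$ is open, and its complement lies in the zero set of a non-zero analytic Gram determinant. It therefore suffices to prove $r=n$.

Fix $b$ with $\dim E(b)=r$, and choose $f_1,\dots,f_r\in\mathcal L$ whose gradients form a basis of $E$ near $b$. Their common level set through $b$ is locally a manifold with tangent spaces $E^\perp$. So for every $\xi\in E(b)^\perp$ there is a smooth curve $\gamma$, with $\gamma(0)=b$ and $\gamma'(0)=\xi$, along which all functions in $\mathcal L$ are constant.

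Let $f,g\in\mathcal L$ and consider
$$g\big(\gamma(s)+t\,\nabla f(\gamma(s))\big).$$
By Lemma 3, its Taylor coefficients at $t=0$ are functions in $\mathcal L$ evaluated at $\gamma(s)$, so they do not depend on $s$. By analyticity in $t$, the expression is independent of $s$ for every $t\in\mathbb R$.

Write $\eta=\nabla f(b)$ and $H=\nabla^2f(b)$. Differentiating once and twice at $s=0$ gives
$$Dg(b+t\eta)[\xi+tH\xi]=0,$$
$$D^2g(b+t\eta)[\xi+tH\xi,\ \xi+tH\xi]+Dg(b+t\eta)[\zeta_0+t\zeta_1]=0,$$
for two vectors $\zeta_0,\zeta_1$ independent of $t$. Both left-hand sides are polynomials in $t$ with coefficients in $\mathcal D$, and by Lemma 5 every coefficient vanishes identically. We take the coefficient of $t$ in the first and of $t^2$ in the second, and evaluate them at $t=0$:
$$Dg(b)[H\xi]=0,\qquad D^2g(b)[H\xi,H\xi]=0.$$

The first identity holds for all $g\in\mathcal L$, so $H$ maps $E(b)^\perp$ into itself. The second, with $g=f$, says that $\langle H^3\xi,\xi\rangle=0$ for all $\xi\in E(b)^\perp$. Since $H$ is symmetric, it vanishes on $E(b)^\perp$, and hence its range lies in $E(b)$.

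This applies to every $f\in\mathcal L$ at every point of a small ball around $b$. On this ball we thus have $\partial_j\nabla f_i=\sum_kc_{ijk}\nabla f_k$ with smooth coefficients. Fix $\xi\in E(b)^\perp$. Along each segment from $b$, the functions $\langle\nabla f_i,\xi\rangle$ solve a homogeneous linear ODE with initial value zero, so they vanish. Hence $\partial_\xi F=0$ on the ball, and by analyticity everywhere. Assumption 2 gives $\xi=0$. ■

We now combine this with the results of Section 3.1.

**Theorem 9** *Suppose that Assumptions 1 and 2 hold.*

1. *For each positive $t\in I$ there is a Borel function of $X|_I$, the same for all $n$ and $F$, that almost surely returns $n$ and the Taylor series at zero of $\eta\mapsto F(B_t+O\eta)$, for some random orthogonal matrix $O$.*
2. *The group $G$ is discrete. It is finite if $F$ is non-oscillating.*
3. *The path $X|_I$ and the path of orbits $(GB_t)_{t\in I}$ generate the same σ-algebra, up to null sets.*

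**Proof** *Part 1.* Almost surely $B_t\in U$. Enumerate the words and apply the Gram–Schmidt procedure to the vectors $\nabla F_\alpha(B_t)$, discarding dependent ones. This needs only their inner products $F_{(\alpha,\beta)}(B_t)$, which Proposition 2 provides. We obtain $n$ and the coefficients that express an orthonormal basis $o_1,\dots,o_n$ in terms of the gradients. Lemma 3 then gives every $D^kF(B_t)[o_{i_1},\dots,o_{i_k}]$ from the values of brackets. Let $O$ be the matrix with columns $o_i$.

*Part 2.* By Proposition 8, some $n$ brackets form an injective map on a ball. An element of $G$ close to the identity sends a smaller ball into this one and preserves the brackets. It therefore fixes the smaller ball pointwise and is the identity. So $G$ is discrete.

Suppose $F$ is non-oscillating and $G$ is infinite. By Bieberbach's theory, an infinite discrete group of Euclidean isometries has an element without fixed points (Ratcliffe, 2006, Section 5.4). After moving the origin, this element is $b\mapsto Rb+\tau$, with $R$ orthogonal and $R\tau=\tau\ne0$. For $k\ge1$, the tensor $T(t):=D^kF(t\tau)$ satisfies
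$$T(t+j)[R^j\,\cdot\,,\dots,R^j\,\cdot\,]=T(t),\qquad j\in\mathbb N.$$
Thus $T$ is bounded. It converges as $t\to\infty$, by (2) with constant $p$. Letting $j\to\infty$ along a sequence with $R^j\to\mathrm{Id}$ shows that $T$ is constant. In particular $F(t\tau)$ is affine and periodic in $t$, hence constant. So $F$ has the same Taylor series at all points $t\tau$, which gives $\partial_\tau F\equiv0$ and contradicts Assumption 2.

*Part 3.* Suppose all brackets agree at $b,b'\in U$. The procedure of Part 1 returns the same series at both points, so $F(b+O\eta)=F(b'+O'\eta)$ for all $\eta$. Hence $b'\in Gb$. The brackets therefore define a continuous injective map on $U/G$, whose inverse is Borel. So $GB_t$ is almost surely a function of $X|_I$ for each positive $t\in I$, and continuity extends this to the whole path. Conversely, $X_t$ is a function of $GB_t$. ■

**Corollary 10** *Under Assumptions 1 and 2, $X$ is not a Markov process if $n>d$.*

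**Proof** Fix $t>0$. The orbit $GB_t$ is determined both by $X|_{[0,t]}$ and by $X|_{[t,t+1]}$. If these were conditionally independent given $X_t$, the orbit would be a function of $X_t$. Then $F$ would be countable-to-one on a set of full Lebesgue measure. Near a point where $DF$ has maximal rank, the rank theorem and Fubini's theorem exclude this when $n>d$. ■

### 4.3 Discussion

Since $F$ is analytic, Part 1 determines it on all of $\mathbb R^n$, up to an isometry of the input. Neither this isometry nor the group $G$ can be removed in general, because isometries preserve the class of Brownian motions.

Analyticity alone is not enough. The bounded function $\tanh(|b|^2)$ satisfies Assumption 2 but is invariant under all rotations, so the theorem fails once squaring units are allowed. Piecewise affine maps, such as ReLU networks or the projection onto a polytope, also behave differently. While the input stays in one affine piece, the output depends on at most $d$ of its directions.

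## 5. Recovering the Weights and the Polytope

We return to the process (1), where we can identify the remaining ambiguity exactly.

### 5.1 Setting

Let $d\ge1$ and let $v_1,\dots,v_V\in\mathbb R^d$ be any points, not all equal. The logits $\tilde W$ have a positive definite covariance $\Sigma$ and a bounded drift. Softmax sees only differences of logits, whose covariance is described by
$$s_{ij}:=\Sigma_{ii}+\Sigma_{jj}-2\Sigma_{ij}.$$

The projection of $\tilde W$ onto $\mathbf 1^\perp=\{z\mid\sum_iz_i=0\}$ equals $AB$, for a linear bijection $A:\mathbb R^{V-1}\to\mathbf 1^\perp$ and a process $B$ as in Section 3. Thus $X=F(B)$ with $F=\sum_iw_iv_i$ and $w(b)=\sigma(Ab)$.

Assumption 1 holds by Proposition 7. For Assumption 2, put $z=A\xi$ and note that
$$\partial_\xi F=\sum_{i<j}w_iw_j(z_i-z_j)(v_i-v_j).$$
If this vanishes for all weights, then $z_i=z_j$ whenever $v_i\ne v_j$. These pairs form a connected graph, so $z$ is constant and $\xi=0$.

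### 5.2 Proving the Recovery Results

We need to know that the function $F$ has only one representation by weights.

**Lemma 11** *Let $\Lambda,\Lambda':\mathbb R^{V-1}\to\mathbf 1^\perp$ be affine bijections. If $\sum_i\sigma(\Lambda)_iv_i=\sum_i\sigma(\Lambda')_iv_i'$ and this function is not constant, then $\Lambda'=\Lambda$ and $v'=v$ after a permutation of the indices.*

**Proof** Choose a coordinate $a$ in which the function is not constant. Put $Z=\sum_ie^{\Lambda_i}$ and $Y=\sum_iv_i^ae^{\Lambda_i}$, and define $Z',Y'$ likewise, so that $YZ'=Y'Z$.

The linear parts of all the $\Lambda_i$ and $\Lambda_i'$ generate a free abelian group of finite rank. The exponentials of its elements span a ring of Laurent polynomials. This is a unique factorisation domain whose units are the non-zero multiples of single exponentials.

We claim that $Y$ and $Z$ are coprime. A common factor that is not a unit is an exponential sum with at least two terms. By Hadamard's factorisation theorem on a generic line it has a complex zero, so it vanishes on a hypersurface of $\mathbb C^{V-1}$. However, the functions $e^{\Lambda_i-\Lambda_V}$, $i<V$, are local holomorphic coordinates. In these, $Y=0$ and $Z=0$ are non-proportional affine equations, which cannot both hold on a hypersurface.

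The same applies to $Y'$ and $Z'$. Hence $Z$ and $Z'$ divide each other and differ by a unit. Comparing terms gives $\sigma(\Lambda')=\sigma(\Lambda)$ after a permutation, and so $\Lambda'=\Lambda$. Since $\sigma(\Lambda)$ ranges over the open simplex, $v'=v$. ■

**Theorem 12** *For each positive $t\in I$ there is a Borel function of $X|_I$, the same for all models of Section 5.1, that almost surely returns $V$ and, up to a common permutation, the points $v_i$, the weights $W_t^i$ and the numbers $s_{ij}$. If the points are distinct, $X|_I$ and $W|_I$ generate the same σ-algebra, up to null sets.*

**Proof** Theorem 9 returns $V-1$ and the Taylor series of $\sum_i\sigma(\Lambda)_iv_i$, where $\Lambda(\eta)=A(B_t+O\eta)$. By Lemma 11, the continuous map from $(v,\Lambda)$, taken modulo permutations, to this series is injective. Its inverse is therefore Borel. Now $W_t=\sigma(\Lambda(0))$ and $s_{ij}=|\nabla\Lambda_i-\nabla\Lambda_j|^2$. Distinct points fix the permutation, and continuity gives the whole path of $W$. ■

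**Corollary 13** *Suppose the points are distinct and the drift is constant, and fix $0<t\le T$. Let $\mathcal A^{(k)}$ be generated by finitely many random times in $[0,t]$, independent of $\tilde W$, and by the values of $X$ at these times. If their mesh in $[0,t]$ tends to zero in probability, then*
$$\mathbb E[X_T\mid\mathcal A^{(k)}]\longrightarrow\mathbb E[X_T\mid\tilde W_t]\quad\text{in }L^2.$$

**Proof** Call the right-hand side $\Xi$. By the Markov property and independence, the left-hand side is $\mathbb E[\Xi\mid\mathcal A^{(k)}]$. Now $\Xi$ is a bounded function of $W_t$, and hence of $X|_{[0,t]}$ by Theorem 12. It can thus be approximated in $L^2$ by variables $\psi(X_{t_1},\dots,X_{t_m})$ with $\psi$ bounded and continuous. Replacing each $t_i$ by the nearest observation time changes such a variable by $o(1)$ in $L^2$. The conditional expectation approximates $\Xi$ at least as well. ■

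### 5.3 Discussion

The optimal forecast, which is the target of the PD-NJ-ODE model, therefore approaches the oracle forecast as observations become dense. For these processes, $Q$ is also identifiable from a single path that need not come near its boundary. One linear measurement of $X$ suffices to recover the weights, provided it takes distinct values at the vertices.

## 6. Counting the Brackets

Nested covariations are hard to estimate from samples, as is known already for the volatility of volatility (Vetter, 2015). We now ask how many levels are needed.

### 6.1 Setting

Let $v_1,\dots,v_V$ be the vertices of a $d$-dimensional polytope $Q\subset\mathbb R^d$, with $d\ge2$, and write $x=\sum_iw_iv_i$. In logit coordinates $\Gamma(f,g)=\sum_{i,j}\Sigma_{ij}\,\partial_if\,\partial_jg$, so the brackets are polynomials in $w$ and $\Sigma$.

Let $\rho_j$ be the maximal rank, on the open simplex, of the Jacobian of the brackets of level at most $j$. It is attained almost everywhere. If $\rho_j=V-1$, these brackets determine almost every $w$ locally. Otherwise they leave a continuum of candidates.

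**Definition 14** *The depth $k(Q,\Sigma)$ is the smallest $j$ with $\rho_j=V-1$. A set of vertices is $m$-independent if arbitrary values on it can be interpolated by a polynomial of degree at most $m$. We let $\kappa(Q)$ be the smallest $N$ such that the vertices can be partitioned into possibly empty sets $J_1,\dots,J_N$ with each $J_m$ being $m$-independent.*

The number $\kappa$ can be read from Hilbert functions. Let $h_J(m)$ be the dimension of the space of restrictions to $J$ of polynomials of degree at most $m$. By the matroid partition theorem (Edmonds and Fulkerson, 1965), $\kappa\le N$ if and only if $|J|\le\sum_{m=1}^Nh_J(m)$ for every set $J$ of vertices.

### 6.2 Independent Logits

Let $\Sigma=\mathrm{Id}$, as in Andersson (2024). For a polynomial $P$ on $\mathbb R^d$ we define
$$S_m(P):=\sum_iw_i^mP(v_i).$$
Let $\mathcal S_N$ be the algebra generated by the $S_m(P)$ with $1\le m\le N$ and $\deg P\le m$. Let $\mathcal R_j$ be the algebra of quotients of polynomials in brackets of level at most $j$ whose denominators vanish nowhere on the open simplex. By the chain rule, $\Gamma(\mathcal R_j,\mathcal R_j)\subset\mathcal R_{j+1}$.

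**Proposition 15** *Every bracket of level at most $j$ lies in $\mathcal S_{2^j}$, and $\mathcal S_{2^j}\subset\mathcal R_{j+2}$.*

**Proof** We have $\partial_iS_m(P)=m\big(w_i^mP(v_i)-w_iS_m(P)\big)$, and therefore
$$\begin{aligned}\tfrac1{mr}\,\Gamma\big(S_m(P),S_r(R)\big)={}&S_{m+r}(PR)-S_{m+1}(P)S_r(R)-S_m(P)S_{r+1}(R)\\&+S_m(P)S_r(R)S_2(1).\end{aligned}\tag{3}$$
So $\Gamma(\mathcal S_N,\mathcal S_N)\subset\mathcal S_{2N}$. As $\mathcal S_1$ is generated by the coordinates of $x$, the first claim follows, and so does the second for $j=0$.

We next show $\mathcal S_2\subset\mathcal R_3$. Put $\ell_a(v)=v^a-x^a$, so that $\partial_ix^a=w_i\ell_a(v_i)$. If $P$ is a product of the $\ell_a$, its coefficients depend on $x$, and $\partial_iS_m(P)$ has the additional term $-\sum_aw_i\ell_a(v_i)S_m(\partial P/\partial v^a)$.

The matrix $M_{ab}:=\Gamma(x^a,x^b)=S_2(\ell_a\ell_b)$ is positive definite. With $\mu_a:=S_2(\ell_a)$ we find
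$$\Gamma(M_{ab},x^c)=2S_3(\ell_a\ell_b\ell_c)-2M_{ab}\mu_c-M_{ac}\mu_b-M_{bc}\mu_a. \tag{4}$$
Consequently
$$\sum_{a,c}(M^{-1})_{ac}\big(\Gamma(M_{ab},x^c)-\Gamma(M_{ac},x^b)\big)=(d-1)\mu_b.$$
Thus $\mu_b\in\mathcal R_2$, and by (4) also $C:=S_3(\ell_1^3)\in\mathcal R_2$. Writing $\ell=\ell_1$, $\mu=\mu_1$ and $u=M_{11}>0$, we compute
$$\begin{aligned}\Gamma(\mu,x^1)&=\big[2S_3(\ell^2)-uS_2(1)\big]-2\mu^2,\\ \tfrac13\Gamma(C,x^1)&=\big[S_4(\ell^4)-uS_3(\ell^2)\big]-C\mu,\\ \tfrac14\Gamma(u,u)&=\big[S_4(\ell^4)-2uS_3(\ell^2)+u^2S_2(1)\big]-2C\mu+3u\mu^2.\end{aligned}$$
The expressions $K_1,K_2,K_3$ in square brackets therefore lie in $\mathcal R_3$, and so does $uK_1-2K_2+2K_3=u^2S_2(1)$. We now have $S_2(1)$, $S_2(\ell_a)$ and $S_2(\ell_a\ell_b)$. Expanding any quadratic around $x$ gives $\mathcal S_2\subset\mathcal R_3$.

It remains to show that $\mathcal S_N\subset\mathcal R_j$ with $N\ge2$ implies $\mathcal S_{2N}\subset\mathcal R_{j+1}$. Let $T_{m,r}(P,R)$ denote the first three terms on the right of (3). It lies in $\mathcal R_{j+1}$ whenever $\deg P\le m\le N$ and $\deg R\le r\le N$. By bilinearity, this remains true if the coefficients of $P$ and $R$ are polynomials in $x$. Since $S_1(\ell_a)=0$,
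$$T_{2,1}(P,\ell_a)=S_3(P\ell_a)-S_2(P)\mu_a,$$
which yields $S_3(P\ell_a)$ for $\deg P\le2$. Then
$$T_{2,2}(\ell,\ell)-T_{2,2}(\ell^2,1)=uS_3(1)+S_3(\ell^2)S_2(1)-2\mu S_3(\ell)$$
yields $S_3(1)$. So $\mathcal S_3\subset\mathcal R_{j+1}$.

Finally, each $q$ with $4\le q\le2N$ equals $m+r$ for some $2\le m,r\le N$, and each monomial of degree at most $q$ factors as $PR$ with $\deg P\le m$ and $\deg R\le r$. As $m+1<q$ and $r+1<q$, the quantity $T_{m,r}(P,R)$ yields $S_q(PR)$ by induction on $q$. ■

This gives an explicit formula for the weights. If $P_i$ has degree at most $N$, equals $1$ at $v_i$ and vanishes at the other vertices, then
$$w_i=S_N(P_i)^{1/N}.$$
Proposition 15 computes the right-hand side from brackets at every point of the open simplex.

**Theorem 16** *For every polytope $Q$ of dimension at least two,*
$$\lceil\log_2\kappa(Q)\rceil\le k(Q,\mathrm{Id})\le\lceil\log_2\kappa(Q)\rceil+2.$$

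**Proof** By Proposition 15, it suffices to show that the gradients of the functions in $\mathcal S_N$ span $\mathbf 1^\perp$ somewhere if and only if $N\ge\kappa$.

Let $L(w)$ be the span of the vectors $(w_i^mP(v_i))_i$ with $1\le m\le N$ and $\deg P\le m$. The gradients span the image of $L(w)$ under $z\mapsto z-w\sum_iz_i$. This map is a projection onto $\mathbf 1^\perp$ with kernel $\mathbb Rw\subset L(w)$. So the gradients span $\mathbf 1^\perp$ exactly when $L(w)=\mathbb R^V$. Scaling $w$ does not change $L(w)$, so we may treat the $w_i$ as free variables.

Choose $V$ of the spanning vectors, given by pairs $(m_c,P_c)$, and group them by exponent. The Laplace expansion of their determinant is
$$\sum_{(J_1,\dots,J_N)}\pm\prod_{m=1}^N\Big(\prod_{i\in J_m}w_i^m\Big)\det\big(P_c(v_i)\big)_{i\in J_m,\ m_c=m},$$
where the sum runs over partitions with parts of the matching sizes. Different partitions give different monomials in $w$, so no cancellation occurs. Hence some such determinant is a non-zero polynomial if and only if there is a partition in which each $J_m$ is $m$-independent. ■

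### 6.3 Generic Covariance

Identity (3) creates many relations between brackets. Correlations remove almost all of this redundancy.

**Theorem 17** *For every polytope $Q$ of dimension $d\ge2$ with $V$ vertices, and Lebesgue-almost every positive definite $\Sigma$,*
$$\log_2\log_2V-\log_2\log_2(d+1)\le k(Q,\Sigma)\le\lceil\log_2\log_2V\rceil+4.$$

**Proof** By induction there are fewer than $(d+1)^{2^j}$ words of level at most $j$, which gives the lower bound. For the upper bound one covariance suffices, since the minors of the Jacobian are polynomials in $(w,\Sigma)$.

First note that $\rho_j$ increases strictly until it reaches $V-1$. Indeed, suppose $\rho_{j+1}=\rho_j=r$. On some open set, all brackets of level at most $j+1$ are then smooth functions of $r$ brackets of level at most $j$. By the chain rule the smooth functions of these $r$ brackets are closed under $\Gamma$, so they include every bracket. Proposition 8 gives $r=V-1$.

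No three vertices are collinear, and a generic linear map to $\mathbb R^2$ preserves this. Brackets of the image process are linear combinations of the original brackets of the same level, so we may work in the plane.

Call a word *balanced* if it is a symbol or a pair of balanced words of equal level. The number of balanced words of level $j$ satisfies $m_0=2$ and $m_{j+1}=m_j(m_j+1)/2$. Hence $m_j\ge2(3/2)^{2^{j-1}}$ for $j\ge1$. Put $\nu_j=m_0+\dots+m_j$.

We add the vertices one at a time. For a model on $\mathbb R^n$ with $n+1$ vertices and $\nu_{j-1}\le n\le\nu_j$, we maintain a point $b$ with two properties:

- the balanced brackets of level below $j$ have independent gradients at $b$;
- the balanced brackets of level at most $j$ have gradients spanning $\mathbb R^n$ at $b$.

Any three vertices start the induction with $n=2$ and $j=1$. When $n=\nu_j$, the properties also hold with $j+1$ in place of $j$. So assume $n<\nu_j$.

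Let $Z$ be the softmax denominator. We add a vertex $v$ with logit $\langle a,b\rangle+y$, where $a\in\mathbb R^n$ and $y$ is a new orthogonal coordinate. With $\varepsilon=e^y$, the new map is analytic in $(b,\varepsilon)$ near $\varepsilon=0$ and equals
$$F+\varepsilon\,e^{\langle a,b\rangle}Z^{-1}(v-F)+O(\varepsilon^2).$$
As $\partial_y=\varepsilon\partial_\varepsilon$, the new coordinate contributes only $O(\varepsilon^2)$ to $\Gamma$. The new brackets are therefore
$$F_\alpha+\varepsilon\,e^{\langle a,b\rangle}Z^{-1}p_\alpha(a)+O(\varepsilon^2),$$
where $p_\alpha$ is a polynomial in $a$ of degree at most the level of $\alpha$. For balanced $\alpha$, let $q_\alpha$ be its homogeneous part of that degree. With $\theta=v-F(b)$ and $z_\beta=\langle a,\nabla F_\beta(b)\rangle$, we have
$$q_c=\theta^c\quad(c=1,2),\qquad q_{(\alpha,\beta)}=z_\beta q_\alpha+z_\alpha q_\beta.$$

By the first property, the $z_\beta$ of level below $j$ are independent variables. For $\alpha$ of level $j$, the polynomial $q_\alpha$ is a non-empty sum, with positive coefficients, of monomials $\theta^cz_{\beta_0}\cdots z_{\beta_{j-1}}$ in which $\beta_i$ has level $i$. Each monomial determines $\alpha=(\cdots((c,\beta_0),\beta_1),\dots,\beta_{j-1})$. So these $q_\alpha$ are linearly independent polynomials in $(\theta,a)$.

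Since $n<\nu_j$, there is a non-trivial relation $\sum_\alpha\lambda_\alpha\nabla F_\alpha(b)=0$ among balanced words of level at most $j$. By the first property it involves a word of level $j$. The degree-$j$ part of $\sum_\alpha\lambda_\alpha p_\alpha$ is thus a non-zero polynomial in $(\theta,a)$, linear in $\theta$. It can vanish for all $a$ only if $v$ lies on one particular line.

While three vertices remain unused, we choose $v$ off this line and then $a$ with $\sum_\alpha\lambda_\alpha p_\alpha(a)\neq0$. At $\varepsilon=0$, the $\varepsilon$-column of the Jacobian is then independent of the old columns. Both properties therefore hold in dimension $n+1$ for small $\varepsilon>0$.

We attach the last vertices, at most two, with $a=0$ and small $\varepsilon$, which does not lower the rank. Adding an independent Brownian motion to all logits makes their covariance positive definite without changing $X$. For $j=\lceil\log_2\log_2V\rceil+2$ we have $\nu_j\ge V$, so this model has $\rho_j\ge V-3$. Two more levels give rank $V-1$. ■

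### 6.4 Discussion

In fixed dimension, independent logits need a number of levels of order $\log V$ (see Section 7.2), whereas generic logits need only order $\log\log V$. The additive constants in both theorems are not claimed to be optimal. Depth is an algebraic measure of difficulty, and we do not derive statistical error bounds from it here.

## 7. Processes Satisfying the Assumptions

We give four examples, beginning with a dataset of Andersson (2024).

### 7.1 Weights on a Rectangle

Take independent logits and the vertices $(i,j)\in\{\pm1\}^2$. The weights representing a point $(x,y)$ have one free parameter $\zeta$:
$$w_{ij}=\tfrac14\big((1+ix)(1+jy)+ij\zeta\big).$$
With $p=(1-x^2)(1-y^2)$, the covariation of the two coordinates has density
$$\Gamma(x,y)=\sum_{i,j}w_{ij}^2(i-x)(j-y)=\tfrac14\big(xy\zeta^2+2p\zeta+xyp\big).$$
Its derivative in $\zeta$ is $\frac12\sum_{i,j}w_{ij}(1-ix)(1-jy)>0$. So one covariation and one quadratic equation give all four weights.

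Theorem 12 also applies to the first coordinate alone, with the points $1,1,-1,-1$. At each time, the path of the first coordinate therefore determines the second coordinate up to four possibilities.

### 7.2 Polytopes with Many Vertices

Any $2m+1$ vertices of a polytope are $m$-independent. To separate one from the others, pair up the others and multiply affine functions that vanish on a pair but not at the chosen vertex. Summing over $m$ gives
$$\kappa(Q)\le\big\lceil\sqrt{V+1}\,\big\rceil-1.$$
On a circle, the polynomials of degree at most $m$ form a space of dimension $2m+1$, so inscribed polygons attain equality. With independent logits their depth is $\frac12\log_2V+O(1)$. Up to an additive constant, they are the hardest of all polytopes with $V$ vertices.

At the other extreme, an $m$-independent set has at most $\binom{m+d}d$ points, and for generic vertices every set of that size is $m$-independent. Then $\kappa$ is the least $N$ with $\binom{N+d+1}{d+1}>V$, and for fixed $d$ the depth is $\frac1{d+1}\log_2V+O(1)$.

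### 7.3 An Index of Geometric Brownian Motions

Let $F(b)=\sum_{i=1}^ne^{(Ab)_i}$ with $A$ invertible. Both assumptions hold, and an exponential sum determines its terms. By Theorem 9, any piece of the path of the index determines the number of constituents and, up to relabelling, their values and the covariance matrix of their logarithms.

### 7.4 Brownian Motion on a Torus

Every real analytic function on a flat torus satisfies Assumption 1, using only angles. Suppose it is not constant along any direction. Then any piece of its path under Brownian motion determines its periodic extension up to an isometry, and the position up to the symmetries of that extension.

## 8. Conclusion

In this paper we have shown that a network with tanh, sigmoid, softplus or softmax units hides nothing about a Brownian input beyond the directions it ignores and a finite symmetry. For weight-space processes on a polytope, one short path therefore determines both the weights and the polytope, and the oracle forecast is the limit of optimal forecasts. We have also determined the necessary number of nested covariations up to additive constants, for independent logits and, in fixed dimension, for generic ones.

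The exact recovery results require continuous, noise-free observation. Future work includes stable recovery of the polytope from noisy samples, and activations such as GELU and SiLU, for which Assumption 1 fails.
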